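# Learning Taxes and Subsidies for Constrained Markets at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Fisher market, buyers spend limited budgets on items in fixed supply. Peysakhovich, Kroer and Usunier showed that taxes and subsidies can support an equilibrium satisfying given linear constraints, and that a designer who does not know the valuations can find them in the limit. We determine how fast this can be done. For $m$ items and total budget $B$, we give an update rule whose intervention in period $T$ has duality gap at most $2B(m\log(T+1)+1)/T$, and whose total gap over $T$ periods is logarithmic in $T$. The bound does not depend on the valuations, the number of buyers or the constraints, and it extends to convex constraints. No rule can improve the rate by more than the logarithm. The earlier rule has worst-case total gap $\Omega(\sqrt T)$ for every learning rate sequence.

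## 1 Introduction

Prices decide who receives which items, and a designer who dislikes the result can tax or subsidize particular purchases (Pigou, 1920). The right amounts depend on private valuations, so the designer has to find them by trial while the market runs.

Peysakhovich, Kroer and Usunier (2022), henceforth PKU, study this problem in Fisher markets, motivated by fairness requirements in online advertising. Their main result has two parts. First, the Lagrange multipliers of a constrained Eisenberg–Gale program give price interventions under which some equilibrium satisfies the constraints. Second, a subgradient rule called OPIC converges to these interventions while observing only market outcomes. They give no rate, and leave faster rules as a question for future research.

General convex optimization gives partial answers. Subgradient bounds decay like $1/\sqrt T$ and depend on the size of the unknown multipliers. Cutting-plane methods converge geometrically, but their bounds grow at least linearly in the number $K$ of constraints. With one parity constraint per advertiser, $K$ is as large as the number of advertisers.

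Our main result, Proposition 1, removes both dependences. We give a rule with no learning rate that posts interventions of the same form as OPIC and guarantees

$$T\cdot\operatorname{gap}(\lambda^T)+\sum_{t=1}^T\operatorname{gap}(\lambda^t)\le 2B\big(m\log(T+1)+1\big).$$

Here $\operatorname{gap}(\lambda^t)$ is the duality gap of the intervention posted in period $t$. It measures how far the constrained optimum is from being an equilibrium in that period.

The rule uses information that OPIC discards. OPIC looks only at constraint violations, but the designer also sees each buyer's bundle. By homogeneity, these bundles define a separate $m$-dimensional online portfolio problem for each buyer. We show how to coordinate these problems through the constraints at no extra cost in regret.

We then show that the rate $Bm/T$ is optimal up to the logarithm, even for randomized rules. Combined with the cutting-plane bound, this determines the number of periods needed to reach gap $\varepsilon B$. It is $\min\{K,m/\varepsilon\}$, up to a logarithmic factor.

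## 2 Related Work

Echenique et al. (2021) price general constraints in pseudo-markets and prove that equilibria exist. PKU obtain such prices in Fisher markets from the program of Eisenberg and Gale (1959), and introduce the online model used here. Our work replaces their asymptotic guarantee by a nearly tight finite-time one.

A second literature learns interventions from observed equilibria. Bhaskar et al. (2014) and Roth et al. (2016) use the ellipsoid method to find tolls that induce a target flow, and Cui et al. (2024) learn taxes in congestion games. The part of Proposition 7 that depends on $K$ adapts the cutting-plane approach, and we do not claim that method as new. Dong et al. (2022) exploit low-dimensional summands in nonsmooth optimization. They count subgradient calls at points chosen by the algorithm, whereas our designer does not control the base prices.

Rates for tâtonnement in unconstrained Fisher markets are also well studied (Cheung et al., 2013). Goktas et al. (2023) prove an $O(1/T)$ rate for homothetic buyers, with a constant that grows with the elasticity of demand. Nan et al. (2024) and Chen et al. (2025) treat linear buyers. Our bound needs no elasticity or smoothness assumption.

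Our tools come from online learning. Predicting with a wealth-weighted mean is due to Cover (1991), and Lemma 3 adapts the volume argument of Blum and Kalai (1999). Adjusting exponential weights so that their mean satisfies a constraint appears in van der Hoeven et al. (2018). Posting a running average to control the last iterate is the device of Nesterov and Shikhman (2015) and Cutkosky (2019). Lemma 1(a) is the revealed-preference inequality for homothetic consumers (Varian, 1983). We add the coordination of one learner per buyer through a feasible allocation, and a prior that removes all instance-dependent constants.

## 3 Fisher Markets

There are $n$ buyers and $m$ items, each in unit supply. The set of allocations is

$$X=\Big\{x\in\mathbb R^{n\times m}_+:\ \sum_i x_{ij}\le1\text{ for all }j\Big\}.$$

Buyer $i$ has budget $B_i>0$, and $B=\sum_iB_i$. As in PKU, the valuation $v_i$ is continuous, concave and homogeneous of degree one. We take items to be goods, so $v_i\ge0$.

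A buyer with bundle $x_i$ and leftover money $\delta_i$ has utility $u_i(x_i,\delta_i)=v_i(x_i)+\delta_i$. At prices $q_i$, her **demand** consists of the bundles maximizing this utility subject to $\delta_i=B_i-q_i\cdot x_i\ge0$.

An **intervention** is a matrix $\bar p\in\mathbb R^{n\times m}$. A **tax-subsidy equilibrium** under $\bar p$ is a pair $(x,p)\in X\times\mathbb R^m_+$ such that:

1. each $x_i$ is demanded at the prices $q_i=p+\bar p_i$;
2. every item with $p_j>0$ is sold out.

This is the clearing condition used in PKU's proofs. By their Lemma 1, an equilibrium exists for every $\bar p$. In any equilibrium $q_i\ge0$, since a negative price would allow unbounded utility. The equilibrium utility $U_i$ is at least $B_i$, since the buyer may keep her money.

## 4 Constraining Market Outcomes

The designer has $K$ linear constraints $A_1x\le b_1$ and $A_2x=b_2$, which we stack as $(A,b)$. Let $C\subseteq X$ be the set of allocations satisfying them. Let $\Lambda\subseteq\mathbb R^K$ consist of the vectors that are nonnegative on the inequality constraints. **Posting** $\lambda\in\Lambda$ means using the intervention $A^\top\lambda$.

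We assume throughout that $C$ contains an allocation with all entries positive. For inequality constraints this follows from the Slater condition used by PKU. Some assumption is needed: with $v(x)=(\sqrt{x_1}+\sqrt{x_2})^2$ and the constraint $x_2=0$, no Lagrange multiplier exists.

The constrained Eisenberg–Gale program is

$$g^*=\max_{x\in C,\ \delta\ge0}F(x,\delta),\qquad F(x,\delta)=\sum_i\big(B_i\log u_i(x_i,\delta_i)-\delta_i\big).\tag{1}$$

Fix a solution $(x^*,\delta^*)$ with utilities $U_i^*$. A concave program with finite value, affine constraints and a feasible point interior to its domain has Lagrange multipliers (Rockafellar, 1970, Theorem 28.2). Call them $p^*$ for the supplies and $\lambda^*$ for the constraints. PKU's Proposition 1 states that $(x^*,p^*)$ is an equilibrium when $\lambda^*$ is posted, with leftover budgets $\delta^*$.

OPIC is the subgradient method for the dual function

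$$g(\lambda)=\max_{x\in X,\ \delta\ge0}\ F(x,\delta)-\lambda\cdot(Ax-b).$$

We measure progress by $\operatorname{gap}(\lambda)=g(\lambda)-g^*\ge0$. Its zero set in $\Lambda$ is the set $\Lambda^*$ of optimal multipliers.

For $(\pi,\lambda)\in\mathbb R^m_+\times\Lambda$, define

$$Q(\pi,\lambda)_{ij}=\pi_j+(A^\top\lambda)_{ij},\qquad H(\pi,\lambda)=\sum_j\pi_j+\lambda\cdot b .$$

The supply constraints give

$$\langle Q(\pi,\lambda),x\rangle\le H(\pi,\lambda)+\lambda\cdot(Ax-b)\qquad\text{for }x\in X,\tag{2}$$

with equality if $(x,\pi)$ is an equilibrium under $\lambda$. In particular $\langle Q,z\rangle\le H$ for $z\in C$. Write $q^*$ and $H^*$ for the values of $Q$ and $H$ at $(p^*,\lambda^*)$. Complementary slackness gives $H^*=\langle q^*,x^*\rangle\le B$.

The next lemma explains what the gap means in the market. Let $\psi(a)=a-1-\log a$.

**Lemma 1.** *Let $(x,p)$ be an equilibrium under $\lambda\in\Lambda$, with prices $q=Q(p,\lambda)$, leftover budgets $\delta$ and utilities $U_i$.*

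*(a) For all $x'\ge0$ and $\delta'\ge0$, we have $u_i(x',\delta')\le U_i\,(q_i\cdot x'+\delta')/B_i$.*

*(b) The pair $(x,\delta)$ attains the maximum in $g(\lambda)$, and $g(\lambda)=\sum_iB_i\log U_i-B+H(p,\lambda)$.*

*(c) With $a_i=(q_i\cdot x_i^*+\delta_i^*)/B_i$,*

$$\operatorname{gap}(\lambda)=\sum_iB_i\psi(a_i)+\sum_iB_i\log\frac{a_iU_i}{U_i^*}+\big(H(p,\lambda)-\langle q,x^*\rangle\big).$$

*Every term is nonnegative, and $\sum_iB_i\psi(U_i^*/U_i)\le\operatorname{gap}(\lambda)$.*

The first sum in (c) measures how far the cost of $(x_i^*,\delta_i^*)$ is from the budget. The second measures how much better the buyer could do for that cost. The last term is the value of unsold supply and slack constraints. A small gap therefore makes $x^*$, which satisfies the constraints exactly, an approximate equilibrium at the current prices. It also makes realized utilities close to their targets on budget-weighted average.

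## 5 Universal Price Intervention Computation

In each period $t=1,2,\dots$ the designer posts $\lambda^t$ and observes an equilibrium $(x^t,p^t)$. The market is fixed and its valuations are unknown. If there are several equilibria, any of them may occur. Let $q^t=Q(p^t,\lambda^t)$, and let $s_i^t=q_i^t\cdot x_i^t$ be the spending of buyer $i$. For now the designer knows the budgets.

For each buyer, our rule keeps a weight $f_i(w)$ on the price vectors $w\in\mathbb R^m_+$ that she might face at the optimum. We call it universal price intervention computation (UPIC), after Cover's universal portfolio.

> **Algorithm 1 (UPIC).**
>
> Let $y$ maximize $\sum_{i,j}B_i\log y_{ij}$ over $C$. Set $f_i(w)=\prod_j(y_{ij}/B_i)\,e^{-y_{ij}w_j/B_i}$ and $\lambda^0=0$.
>
> For $t=1,2,\dots$:
>
> 1. Choose $z^t\in C$ minimizing $\sum_iB_i\log\int_{\mathbb R^m_+}f_i(w)\,e^{-w\cdot z_i/B_i}\,dw$.
> 2. Multiply each $f_i(w)$ by $e^{-w\cdot z_i^t/B_i}$. Let $\mu_i^t$ be the mean of the density proportional to $f_i$.
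> 3. Choose $(\pi^t,\nu^t)\in\mathbb R^m_+\times\Lambda$ minimizing $H(\pi,\nu)$ subject to $Q(\pi,\nu)\ge\mu^t$.
> 4. Post $\lambda^t=\frac{t-1}{t+1}\lambda^{t-1}+\frac2{t+1}\nu^t$ and observe $(x^t,p^t)$.
> 5. Multiply each $f_i(w)$ by $R_i^t(w)=(w\cdot x_i^t+B_i-s_i^t)/B_i$.

Step 5 shifts weight toward higher prices for what the buyer bought. Step 2 shifts it toward lower prices for what the constraints let her have. Step 3 is a linear program that expresses the resulting estimates through the designer's $K$ instruments.

**Proposition 1.** *For every market, every constraint set and every $T\ge1$, UPIC satisfies*

$$T\cdot\operatorname{gap}(\lambda^T)+\sum_{t=1}^T\operatorname{gap}(\lambda^t)\le2B\big(m\log(T+1)+1\big).\tag{3}$$

*Moreover, the distance from $\lambda^t$ to $\Lambda^*$ tends to zero.*

Proofs are in the Appendix. The idea is that, by Lemma 1(a), $R_i^t(q_i^*)$ bounds the ratio of a buyer's current utility to her target utility. Since $R_i^t$ is affine and nonnegative, it behaves like a portfolio return, and buyer $i$ contributes regret of order $B_im\log T$. Step 1 makes $z^t$ the most valuable feasible allocation at the prices $\mu^t$. This is the condition under which the individual regrets add up to a bound on the gap.

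OPIC does not need the budgets, and UPIC can also do without them. Fix any $\beta>0$. Let $y$ maximize $\sum_{i,j}\log y_{ij}$ over $C$, and let $y_{\min}$ be its smallest entry. Elsewhere in the algorithm, replace $B_i$ by a cap $M_i$, initially $\beta/n$. Whenever $s_i^t>M_i$, skip Step 5 for that buyer, set $M_i=2s_i^t$ and reinitialize $f_i$ with the new cap.

**Proposition 2.** *For this budget-free rule, the left side of (3) is at most*

$$2(\beta+4B)\,m\log(1+nT)+O\Big(B\log\Big(2+\frac{nB}{\beta y_{\min}}\Big)\Big),$$

*with an absolute implied constant. Again $\operatorname{dist}(\lambda^t,\Lambda^*)\to0$.*

The bound (3) does not involve $K$, and it extends to infinitely many constraints. Let $h(w)=\max_{z\in C}\langle w,z\rangle$. For a general convex set $C$, we let $\lambda$ be the intervention matrix itself, so that $A$ is the identity, and we replace $\lambda\cdot b$ by $h(\lambda)$ throughout.

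**Proposition 3.** *Let $C\subseteq X$ be any closed convex set containing a positive allocation. Every solution of (1) is an equilibrium allocation under some intervention with gap zero. UPIC with $(\pi^t,\nu^t)=(0,\mu^t)$ satisfies (3).*

When buyers are indifferent between bundles, a single period's allocation can violate the constraints even under $\lambda^*$. Such violations average out.

**Proposition 4.** *Suppose all entries of $q^*$ are positive, as they are when valuations are strictly increasing. Under UPIC, the distance from $\frac1T\sum_{t\le T}x^t$ to $C$ is $O(\sqrt{\log T/T})$, with a constant depending on the market and constraints.*

## 6 Limits on Price Intervention Computation

A **rule** is any way of choosing $\lambda^t$ from the budgets, the constraints and the past allocations and prices. It may randomize and use unlimited computation. In the lower bounds, an instance specifies the market, the constraints and the choice among equilibria.

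**Proposition 5.** *Let $m\ge2$ and $T\ge1$, and fix any rule.*

*(a) Some instance with $m$ items has $\mathbb E\operatorname{gap}(\lambda^T)\ge\frac B{20}\min\{1,\frac{m-1}T\}$.*

*(b) Some instance with $m$ items has $\mathbb E\sum_{t\le T}\operatorname{gap}(\lambda^t)\ge\frac B{16}\min\{T,m-1\}$.*

*(c) If the rule is deterministic, (a) holds with linear valuations.*

The obstacle is competition. A scarce item goes to whoever bids most after taxes, so a period can reveal little about the other buyers.

OPIC cannot be tuned to match (3).

**Proposition 6.** *Fix $T$ and any nonnegative learning rate sequence. There is an instance with $B=1$, one buyer, two items and the single constraint $x_2=\frac12$ on which OPIC, started at zero, has $\sum_{t\le T}\operatorname{gap}(\lambda^t)\ge\sqrt T/8$.*

With few constraints, cutting planes are faster than the guarantee (3). The two methods together are nearly optimal for all parameter values.

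**Proposition 7.** *Let $m\ge2$, $K\ge1$ and $0<\varepsilon\le1/8$. Let $T^*$ be the least $T$ for which some rule guarantees $\mathbb E\operatorname{gap}(\lambda^T)\le\varepsilon B$ on all instances with at most $m$ items and at most $K$ constraints. Then*

$$\Omega\Big(\min\Big\{K,\frac m\varepsilon\Big\}\Big)\le T^*\le O\Big(\min\Big\{K\log\frac1\varepsilon,\ \frac m\varepsilon\log\frac m\varepsilon\Big\}\Big).$$

## 7 Market Fairness Constraints

PKU consider three families of constraints. Per buyer parity balances each constrained buyer's exposure to two groups of items. Per item parity balances each constrained item between two groups of buyers. An aggregate floor gives one group of buyers a minimum amount of one group of items.

The table shows our bounds for each family. None depends on the valuations or on the size of the required taxes.

| Constraint | $K$ | Periods sufficient for gap $\varepsilon B$ | Method |
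|---|---|---|---|
| Per buyer parity | up to $n$ | $O(\frac m\varepsilon\log\frac m\varepsilon)$ | UPIC |
| Per item parity | up to $m$ | $O(m\log\frac1\varepsilon)$ | cutting planes |
| Aggregate floor | $1$ | $O(\log\frac1\varepsilon)$ | cutting planes |
| Any convex constraints | unrestricted | $O(\frac m\varepsilon\log\frac m\varepsilon)$ | UPIC |

The first row matters most in PKU's large-market regime, where the item types are fixed and $n$ grows. The designer then has a growing number of personalized taxes to set, but needs no more periods to reach a given gap per unit of budget.

## 8 Conclusion and Future Directions

The interventions that implement constraints in a Fisher market can be learned at rate $Bm\log T/T$, and only the logarithm can be improved. We do not know whether it can be removed.

We have counted market periods, not arithmetic operations. A step of UPIC is much heavier than a step of OPIC, and unlike OPIC it uses the supplies. Its integrands are log-concave, the property Kalai and Vempala (2002) used to implement Cover's rule efficiently, but we have not analyzed its running time. Finally, the hard instances for large $T$ leave most budgets unspent, so faster rates may be possible when buyers must spend everything.

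## Appendix: Proof of Results

Throughout, write

$$\Gamma_t=\operatorname{gap}(\lambda^t),\qquad H^t=H(p^t,\lambda^t),\qquad \ell_i^t=\log\frac{U_i^t}{U_i^*},\qquad L_t(\lambda)=\lambda\cdot(Ax^t-b).$$

For $(\pi,\lambda)\in\mathbb R^m_+\times\Lambda$, let

$$G(\pi,\lambda)=H(\pi,\lambda)+\sup_{x\ge0,\ \delta\ge0}\big[F(x,\delta)-\langle Q(\pi,\lambda),x\rangle\big].$$

The function $G$ is lower semicontinuous and depends only on $(Q,H)$. By (2), $G(\pi,\lambda)\ge g(\lambda)$.

### A.1 The Gap

**Proof of Lemma 1.** (a) Let $\kappa=q_i\cdot x'+\delta'$. If $\kappa>0$, the pair $(B_i/\kappa)(x',\delta')$ costs exactly $B_i$, so its utility is at most $U_i$. Homogeneity gives the claim. If $\kappa=0$, every multiple of $x'$ is free, so $u_i(x',\delta')=0$.

(b) By (a),

$$B_i\log u_i(x',\delta')-\kappa\le B_i\log U_i+B_i\log(\kappa/B_i)-\kappa\le B_i\log U_i-B_i,$$

with equality at $(x_i,\delta_i)$. Thus $(x,\delta)$ attains the supremum in $G(p,\lambda)$, and $G(p,\lambda)=\sum_iB_i\log U_i-B+H(p,\lambda)$. Equality in (2) gives

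$$G(p,\lambda)=F(x,\delta)-\lambda\cdot(Ax-b)\le g(\lambda).$$

Hence $G(p,\lambda)=g(\lambda)$, which proves (b).

(c) Subtract $g^*=\sum_i(B_i\log U_i^*-\delta_i^*)$ from the formula in (b), and use $\sum_i\delta_i^*=\sum_iB_ia_i-\langle q,x^*\rangle$. This gives

$$\operatorname{gap}(\lambda)=\sum_iB_i\Big(a_i-1-\log\frac{U_i^*}{U_i}\Big)+H(p,\lambda)-\langle q,x^*\rangle,$$

which is the stated identity. The remaining claims follow from (2) and from $a_i\ge U_i^*/U_i$, a case of (a). ∎

Part (b) also gives the subgradient inequality

$$g(\lambda)\ge g(\lambda^t)+L_t(\lambda^t)-L_t(\lambda)\qquad\text{for }\lambda\in\Lambda.\tag{4}$$

### A.2 UPIC

The objective in Step 1 is smooth, and its gradient at $z^t$ is $-\mu^t$. By first-order optimality, $z^t$ maximizes $\langle\mu^t,z\rangle$ over $C$. Step 3 is the dual of this linear program, so

$$H(\pi^t,\nu^t)=\langle\mu^t,z^t\rangle.\tag{5}$$

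This remains true when caps replace the budgets. The next lemma uses it to split the gap among the buyers.

**Lemma 2.** *Both UPIC and its budget-free version satisfy*

$$\frac12\Big(T\Gamma_T+\sum_{t\le T}\Gamma_t\Big)\le-TH^*+\sum_{t\le T}\sum_i\Big[B_i\ell_i^t+\mu_i^t\cdot z_i^t-(\mu_i^t\cdot x_i^t-s_i^t)\Big].$$

*Proof.* Let $\rho_t=L_t(\nu^t)-L_t(\lambda^t)$. By Step 4, concavity of $L_t$ and (4),

$$2\rho_t\le(t-1)\big(L_t(\lambda^t)-L_t(\lambda^{t-1})\big)\le(t-1)(\Gamma_{t-1}-\Gamma_t).$$

The right side sums to $\sum_{t\le T}\Gamma_t-T\Gamma_T$. Therefore the left side of the lemma is at most $\sum_{t\le T}(\Gamma_t-\rho_t)$.

Lemma 1(b), applied at $\lambda^t$ and at $\lambda^*$, gives

$$\Gamma_t=\sum_iB_i\ell_i^t+H^t-H^*.$$

Equality in (2) gives $L_t(\lambda^t)=\sum_is_i^t-H^t$. Finally, (2), (5) and $Q(\pi^t,\nu^t)\ge\mu^t$ give

$$L_t(\nu^t)\ge\langle\mu^t,x^t\rangle-\langle\mu^t,z^t\rangle.$$

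Substituting these three relations into $\Gamma_t-\rho_t$ cancels $H^t$ and proves the lemma. ∎

The second lemma concerns one buyer. It holds for arbitrary sequences, so $z^t$ may depend on the other buyers.

**Lemma 3.** *Let $M>0$, let $y\in\mathbb R^m$ be positive, and let $z^1,\dots,z^T\in\mathbb R^m_+$ have sum $Z$. Let $R^1,\dots,R^T$ be nonzero affine functions with nonnegative coefficients. On $\mathbb R^m_+$ define*

$$f^0(w)=\prod_j\frac{y_j}M e^{-y_jw_j/M},\qquad f^t(w)=f^{t-1}(w)\,e^{-w\cdot z^t/M}R^t(w).$$

*Let $\mu^t$ be the mean of the density proportional to $f^{t-1}(w)e^{-w\cdot z^t/M}$. Then for every $w\ge0$,*

$$\sum_t\Big[\mu^t\cdot z^t-M\big(R^t(\mu^t)-1\big)+M\log R^t(w)\Big]\le w\cdot(y+Z)+M\sum_j\log\Big(1+\frac{Z_j}{y_j}\Big).$$

*Proof.* Let $W_t=\int f^t$ and $V_t=\int f^{t-1}(\omega)e^{-\omega\cdot z^t/M}d\omega$. These are finite and positive, and $W_0=1$.

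Take expectations under the density defining $\mu^t$. Jensen's inequality gives

$$W_{t-1}/V_t=\mathbb E\,e^{\omega\cdot z^t/M}\ge e^{\mu^t\cdot z^t/M}.$$

Since $R^t$ is affine, $W_t/V_t=R^t(\mu^t)\le e^{R^t(\mu^t)-1}$. Hence

$$M\log W_T\le\sum_t\big[M(R^t(\mu^t)-1)-\mu^t\cdot z^t\big].$$

For a lower bound, integrate only over $\omega\ge w$. There $R^t(\omega)\ge R^t(w)$, so

$$W_T\ge\prod_tR^t(w)\cdot e^{-w\cdot(y+Z)/M}\prod_j\frac{y_j}{y_j+Z_j}.$$

Comparing the two bounds proves the lemma. ∎

**Proof of Proposition 1.** The allocation $y$ is positive. Its optimality condition is

$$\sum_{i,j}B_i\,\frac{z_{ij}}{y_{ij}}\le Bm\qquad\text{for all }z\in C.$$

Let $Z=\sum_tz^t$. Jensen's inequality with weights $B_i/(Bm)$ then gives

$$\sum_{i,j}B_i\log(1+Z_{ij}/y_{ij})\le Bm\log(T+1).$$

Also $\langle w,y+Z\rangle\le(T+1)h(w)$, and $B_i(R_i^t(\mu_i^t)-1)=\mu_i^t\cdot x_i^t-s_i^t$.

Apply Lemma 3 to each buyer with $M=B_i$ and insert the result in Lemma 2. For every matrix $w\ge0$ we obtain

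$$\frac12\Big(T\Gamma_T+\sum_t\Gamma_t\Big)+\sum_{t,i}B_i\big(\log R_i^t(w_i)-\ell_i^t\big)\le(T+1)h(w)-TH^*+Bm\log(T+1).\tag{6}$$

Take $w=q^*$. Lemma 1(a), applied at the equilibrium $(x^*,p^*)$, gives $\log R_i^t(q_i^*)\ge\ell_i^t$. Since $h(q^*)\le H^*\le B$, inequality (3) follows.

It remains to prove convergence to $\Lambda^*$. For $c\ge B$, consider the polyhedron

$$P_c=\{(\pi,\lambda)\in\mathbb R^m_+\times\Lambda:\ Q(\pi,\lambda)\ge0,\ H(\pi,\lambda)\le c\}.$$

It is the sum of a polytope $P_c^0\subseteq P_c$ and its recession cone. A recession direction lies in $\mathbb R^m_+\times\Lambda$ and has $Q\ge0$ and $H\le0$. By (2) it satisfies $0\le\langle Q,y\rangle\le H\le0$, so $Q=0$ and $H=0$. Adding such a direction therefore leaves $G$ unchanged.

By (3), Lemma 1(b) and $U_i^t\ge B_i$, the sequence $H^t$ is bounded above by some $c\ge B$. Write $(p^t,\lambda^t)=\theta^t+d^t$, with $\theta^t\in P_c^0$ and $d^t$ a recession direction. Then $G(\theta^t)=g(\lambda^t)\to g^*$.

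Every limit point $\theta$ of $(\theta^t)$ thus has $G(\theta+d^t)=G(\theta)\le g^*$. The multiplier component of $\theta+d^t$ lies in $\Lambda^*$, and is within $\|\theta^t-\theta\|$ of $\lambda^t$. Since $P_c^0$ is compact, $\operatorname{dist}(\lambda^t,\Lambda^*)\to0$. ∎

### A.3 Extensions

**Proof of Proposition 2.** Fix a buyer and a period, and abbreviate $x=x_i^t$, $s=s_i^t$ and $\ell=\ell_i^t$. We claim that

$$B_i\ell\le s\log(q_i^*\cdot x/s),\tag{7}$$

where the right side is $0$ if $s=0$.

For $s=B_i$ this is Lemma 1(a). If $s<B_i$, the buyer could scale $x$ slightly up or down, so $v_i(x)=s$. Then $U_i^t=B_i$ and $\ell\le0$, which settles $s=0$. If $s>0$, Lemma 1(a) applied to $(x,0)$ at $(x^*,p^*)$ gives $\ell\le\log(q_i^*\cdot x/s)$. Now (7) follows from $B_i\ell\le s\ell$.

If $s\le M_i$, the update multiplies $f_i$ by $R(w)=(w\cdot x+M_i-s)/M_i$. Concavity of the logarithm and (7) give

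$$B_i\ell-(\mu_i^t\cdot x-s)\le M_i\log R(q_i^*)-M_i\big(R(\mu_i^t)-1\big).$$

Call the period an overflow if $s>M_i$, and let $J=\log(2+nB/(\beta y_{\min}))$. In an overflow $s>\beta/n$, and $q_i^*\cdot x\le\langle q^*,y\rangle/y_{\min}\le B/y_{\min}$. So (7) gives

$$B_i\ell-(\mu_i^t\cdot x-s)\le s(1+J).$$

A buyer's spending more than doubles from one overflow to the next, and never exceeds $B_i$. She therefore has $O(J)$ overflows. Her spending in them totals at most $2B_i$, and her caps total at most $\beta/n+4B_i$.

Apply Lemma 3 with $w=q_i^*$ to each stretch of periods with a constant cap, taking $R\equiv1$ in the overflow that ends it. Optimality of $y$ gives $\sum_{i,j}z_{ij}/y_{ij}\le nm$ on $C$. By Jensen's inequality, the right side of Lemma 3 for a stretch is at most

$$q_i^*\cdot\Big(y_i+\sum_{t\in\text{stretch}}z_i^t\Big)+M_i\,m\log(1+nT).$$

Sum over stretches and buyers, using $\langle q^*,z^t\rangle\le H^*$ and $\langle q^*,y\rangle\le B$. The right side of Lemma 2 is then at most $(\beta+4B)m\log(1+nT)+O(BJ)$. The convergence argument in Proposition 1 used only $\Gamma_t\to0$, so it applies here too. ∎

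**Proof of Proposition 3.** Extend $F$ by $-\infty$ outside the nonnegative orthant. The relative interior of $C\times\mathbb R^n$ meets the interior of the domain of $F$. Hence the subdifferential of $-F$ plus the indicator of $C\times\mathbb R^n$ is the sum of the two subdifferentials (Rockafellar, 1970, Theorem 23.8).

It follows that some $\lambda^*$ satisfies $\langle\lambda^*,x^*\rangle=h(\lambda^*)$ and makes $(x^*,\delta^*)$ a maximizer of $F(x,\delta)-\langle\lambda^*,x\rangle$ over the orthant. In particular $\operatorname{gap}(\lambda^*)=0$.

Optimality under scaling of $(x_i^*,\delta_i^*)$ gives $\lambda_i^*\cdot x_i^*+\delta_i^*=B_i$. Comparison with other pairs of cost $B_i$ shows that $x_i^*$ is demanded. So $(x^*,0)$ is an equilibrium under $\lambda^*$, and $H^*=\langle q^*,x^*\rangle\le B$.

With $h(\lambda)$ in place of $\lambda\cdot b$, the proofs of (2), Lemma 1 and (4) are unchanged. Equation (5) holds because $H(0,\mu^t)=h(\mu^t)=\langle\mu^t,z^t\rangle$. The function $L_t(\lambda)=\langle\lambda,x^t\rangle-h(\lambda)$ is concave, as Lemma 2 requires. Thus (6) and (3) follow as before. ∎

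**Proof of Proposition 4.** Put $r_i^t=R_i^t(q_i^*)$. Then

$$B_i/U_i^*\le e^{\ell_i^t}\le r_i^t\le1+\|q_i^*\|_1/B_i,$$

so $e^{\ell_i^t}$ and $r_i^t$ stay in a fixed compact subset of $(0,\infty)$.

By (6) with $w=q^*$, the bounded nonnegative numbers $\log r_i^t-\ell_i^t$ sum to $O(\log T)$. By Lemma 1(c) and (3), so do the numbers $(\ell_i^t)^2$. Hence $\sum_{t,i}(r_i^t-1)^2=O(\log T)$.

Let $\Delta$ be a matrix of Euclidean norm one. For small $\eta>0$, the matrix $w=q^*+\eta\Delta$ is nonnegative. Uniformly in $\Delta$ and $t$,

$$\begin{aligned}B_i\log R_i^t(w_i)&=B_i\log r_i^t+\eta\,\Delta_i\cdot x_i^t/r_i^t+O(\eta^2)\\&\ge B_i\ell_i^t+\eta\,\Delta_i\cdot x_i^t-O\big(\eta^2+(r_i^t-1)^2\big).\end{aligned}$$

Insert this in (6), using $h(w)\le H^*+\eta h(\Delta)$. With $\bar x=\frac1T\sum_tx^t$, we get

$$\langle\Delta,\bar x\rangle-h(\Delta)\le O\Big(\eta+\frac{\log T}{\eta T}\Big).$$

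Take $\eta=\sqrt{\log T/T}$. If $\bar x\notin C$, the maximum of the left side over $\Delta$ is $\operatorname{dist}(\bar x,C)$. ∎

### A.4 Lower Bounds

All budgets in this subsection equal one. We use the identity $\max_{\delta\ge0}[\log(v+\delta)-\delta]=v-1$, valid for $0\le v\le1$.

**Proof of Proposition 5.** Take $n$ buyers and items $0,1,\dots,k$, and let $N=nk$. Impose the $N$ constraints $x_{ij}\le1/N$ for $j\ge1$. Form a hidden set $S$ by including each pair $(i,j)$ with $j\ge1$ independently with probability $1/2$. Let

$$v_i(x_i)=\min\Big\{x_{i0},\sum_{j:(i,j)\in S}x_{ij}\Big\}.$$

Total value on $C$ is at most $|S|/N$. This is attained by $x_{i0}=1/n$ and $x_{ij}=1/N$, so $g^*=|S|/N-n$.

Given $\lambda\ge0$, inspect the pairs with $\lambda_{ij}<1$ in increasing order of $\lambda_{ij}$, breaking ties in a fixed way. Stop at the first pair $(i,j)$ in $S$. Set $\theta=1-\lambda_{ij}$, give buyer $i$ all of items $0$ and $j$, and allocate nothing else. If no such pair is found, set $\theta=0$ and allocate nothing.

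With $p_0=\theta$ and all other base prices zero, this is an equilibrium. A unit of value costs every buyer at least one, and the purchasing buyer pays exactly one. By Lemma 1(b),

$$\operatorname{gap}(\lambda)=\frac1N\sum_{i,\ j\ge1}\big(\theta+\lambda_{ij}-\mathbf 1[(i,j)\in S]\big).$$

Every summand is nonnegative, and every pair that was not inspected has $\theta+\lambda_{ij}\ge1$.

Reveal membership in $S$ only when a pair is first inspected. The rule's observations are determined by these revelations and its own randomness. Each newly inspected pair lies in $S$ with probability $1/2$, and at most $t$ members of $S$ are found in $t$ periods. So at most $2t$ distinct pairs are inspected in expectation.

Conditionally on the history through period $t$, each pair never inspected contributes at least $1/(2N)$ to the expected gap. Therefore

$$\mathbb E\,\Gamma_t\ge\frac{N-2t}{2N}\ge\frac14\qquad\text{for }t\le N/4.\tag{8}$$

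Take $k=m-1$ and recall that $B=n$. For (a), let $n=\lceil4T/k\rceil\le5\max\{1,T/k\}$. For (b), let $n=4$. In each case (8) gives the bound on average over $S$, and hence for some $S$.

For (c) we use a resisting oracle in the style of Nemirovski and Yudin (1983). Take $n=\max\{m,4T\}$ buyers, $m$ items and constraints $x_{ij}\le1/n$. First run the rule on the linear market in which every $v_{ij}=1$. There $g^*=m-n$.

At fixed equilibrium prices, the equilibrium allocations form a polytope described by support, sign, supply and budget constraints. In each period choose a vertex. No buyer pays more than one per unit, so at most $m$ budgets are exhausted. At most $m$ supply constraints are tight, so the vertex has at most $2m$ positive entries.

Let $S$ be the set of pairs used in the first $T$ periods, so $|S|\le2mT$. Now set $v_{ij}=0$ outside $S$. Purchased bundles keep their value and no bundle gains value, so the recorded outcomes remain equilibria. The rule therefore posts the same $\lambda^T$, and $g(\lambda^T)$ is unchanged by Lemma 1(b).

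The optimal value falls to $|S|/n-n\le m/2-n$. In the new market $\Gamma_T\ge m/2\ge\frac B8\min\{1,m/T\}$. ∎

**Proof of Proposition 6.** Let $v(x)=\min\{x_1,x_2/a\}$ with $a\in(\frac12,1]$. OPIC sets $\lambda^1=0$ and $\lambda^{t+1}=\lambda^t+\gamma_t(x_2^t-\frac12)$. Here $g^*=\frac1{2a}-1$.

For $0\le\lambda\le1/a$, choose the equilibrium $x=(1,a)$, $p=(1-a\lambda,0)$. Lemma 1(b) gives

$$\operatorname{gap}(\lambda)=\big(a-\tfrac12\big)\big(\tfrac1a-\lambda\big).$$

When $a=1$, choose also $x=0$, $p=0$ for $\lambda>1$, and $x=(1,1)$, $p=(1,-\lambda)$ for $\lambda<0$. Then $\operatorname{gap}(\lambda)=|\lambda-1|/2$ for every $\lambda$.

If $\sum_{t<T}\gamma_t\ge\sqrt T$, take $a=1$. Step $t$ has length $\gamma_t/2$, so $\Gamma_t+\Gamma_{t+1}\ge\gamma_t/4$. The total gap is at least $\sqrt T/8$.

Otherwise take $a=\frac12+\frac1{2\sqrt T}$. By induction $0\le\lambda^t\le\frac12$ for all $t\le T$, so every $\Gamma_t$ is at least $1/(4\sqrt T)$. ∎

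### A.5 The Number of Periods

**Proof of Proposition 7.** For the lower bound, use (8) with

$$k=\min\{m-1,K\},\qquad n=\min\{\lfloor1/(8\varepsilon)\rfloor,\lfloor K/k\rfloor\}.$$

Then $N\le K$ and $N=\Omega(\min\{K,m/\varepsilon\})$. Since $\varepsilon B\le1/8$, we get $T^*>N/4$.

The second upper bound follows from (3). For the first, we use the center-of-gravity method with an accuracy certificate in the sense of Nemirovski et al. (2010).

Let $\Lambda_0$ be the projection of the polytope $P_B^0$ from Section A.2 onto the multiplier coordinates. It does not depend on the valuations. Since $(p^*,\lambda^*)\in P_B$ and recession directions leave $G$ unchanged, $\Lambda_0$ contains some $\lambda^\circ\in\Lambda^*$.

Let $c_t(\lambda)=L_t(\lambda)-L_t(\lambda^t)$. By (4), $\Gamma_t\le c_t(\lambda^\circ)$. By (2), $L_t\ge-B$ on $\Lambda_0$. Also $L_t(\lambda^t)=\sum_is_i^t-H^t\le B$, because $H^t\ge\langle q^t,y\rangle\ge0$. Hence $c_t\ge-2B$ on $\Lambda_0$.

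In period $t$, post the centroid of

$$\{\lambda\in\Lambda_0:\ c_\tau(\lambda)\ge0\text{ for all }\tau<t\},$$

measuring volume in the affine hull of $\Lambda_0$. If $c_t$ is constant on $\Lambda_0$, it is zero there and $\lambda^t$ is optimal. Otherwise the new cut leaves at most a fraction $1-1/e$ of the volume, as does every hyperplane through the centroid of a convex body (Grünbaum, 1960).

Let $\alpha=\varepsilon/3$, and choose $T=O(K\log(1/\varepsilon))$ with $(1-1/e)^T<\alpha^K$. Suppose some $\lambda\in\Lambda_0$ had $c_t(\lambda)\ge\varepsilon B$ for all $t\le T$. On the set $(1-\alpha)\lambda+\alpha\Lambda_0$, every $c_t$ would be at least $(1-\alpha)\varepsilon B-2\alpha B\ge0$. This set would survive all the cuts, although it has at least a fraction $\alpha^K$ of the volume. That is a contradiction.

By the minimax theorem, some probability vector $\xi$ therefore satisfies $\sum_t\xi_tc_t\le\varepsilon B$ throughout $\Lambda_0$. The designer can compute $\xi$ from the observations. By convexity,

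$$\operatorname{gap}\Big(\sum_t\xi_t\lambda^t\Big)\le\sum_t\xi_tc_t(\lambda^\circ)\le\varepsilon B.$$

Posting this average in period $T+1$ completes the proof. ∎
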